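# The Exact Information Rate of Real-Time Reconstruction of Poisson and Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote monitor that tracks a counting process suffers distortion from sampling and from queueing. This distortion is known for particular sampling policies. We determine the least information rate that any real-time reconstruction needs. Consider a finite-dimensional Lévy process and a difference distortion measure with compact sublevel sets and a mild continuity property. We show that the real-time (nonanticipative) rate-distortion function equals a single-letter convex program, except possibly at the left endpoint of its domain. For a Poisson process whose reconstruction never exceeds the true count and lags it by $D$ on average, the answer in nats per event is the minimum of $\sum_k p_k\log(p_k/p_{k+1})$ over laws $p$ on $\{0,1,\dots\}$ with mean $D$. It is attained by a queue whose state-dependent service rates obey an explicit recursion. For large $D$ it is asymptotic to $8\alpha^3/(27D^2)$, where $-\alpha$ is the first zero of the Airy function. The limit is achieved asymptotically when many independent Poisson processes are encoded jointly and sent over a noiseless link, or through an exponential-server queue in packets of at least two bits. This gives the exact many-source value of the message-start protocol information that Gallager bounded in 1976.

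## I. Introduction

Many Internet of Things applications require a monitor to follow a signal while the signal is still evolving. The reports have finite length and wait in queues, so the monitor's copy is both coarse and late. Wang, Chen and Ephremides [1] studied this problem for a Poisson counting process $N(t)$, with the time average of $N(t)-\hat N(t)$ as the distortion. They computed it for uniform, threshold-based and zero-wait sampling, assuming that a packet can carry any integer. Their work raises a basic question: how much information must reach the monitor to keep the distortion at a given level, and which policy needs the least?

One line of earlier work concerns Poisson processes. The area between two counting functions is the total delay of the events. The question is therefore the one Gallager [2] asked about data networks: how much protocol information is needed to deliver Poisson messages with a given mean delay? He proved the lower bound $-\log(1-e^{-D})$ nats per message, where $D$ is the arrival rate times the mean delay, and gave many-source strategies that come close to it. See also [3], [4], and the related work [5]. To our knowledge the exact value has remained unknown. Exact rate-distortion functions are known for other fidelity criteria, such as covering [6] and a service-time distortion matched to the $\cdot/M/1$ queue [7]. Gorantla and Coleman [8] used reversibility to show that such queues are optimal causal codes for a cost built from the queue's own likelihood. Here the cost is given and the queue must be found.

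A second line concerns the nonanticipative rate-distortion function of Gorbunov and Pinsker [9]. It is known to govern causal coding of many parallel sources over a finite horizon [10], [11], but it is an optimization over causal kernels on whole trajectories. The standard solved cases with memory are Gauss–Markov sources under squared error and the binary symmetric Markov source [10], [12]. For non-Gaussian increments, Kostina and Hassibi [13] gave entropy-power lower bounds. Optimal sampling of the Wiener process [14], [15] is a different problem, because the information carried by timing is not charged there.

In this work, we evaluate the real-time rate-distortion function for processes with stationary independent increments, and we solve the resulting program for the distortion of [1]. The contributions are as follows.

*1) A single-letter formula.* For a random walk with increment $W$ and a difference distortion $\rho$ with compact sublevel sets, the function equals $\min I(W;W+Z)$ over independent $Z$ with $\mathbb E\rho(Z)\le D$. No assumption is made on the law of $W$. An analogous formula holds for Lévy processes under a continuity condition, apart from one possible endpoint (Theorem 1).

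*2) The optimal reconstruction of a Poisson process.* For the distortion of [1], an optimal reconstruction is the output of a queue with state-dependent service rates. We determine these rates (Theorem 2) and the behavior of the limit at both ends of the distortion range (Theorem 3). The limit decays as $D^{-2}$, whereas Gallager's bound decays exponentially and uniform sampling needs order $(\log D)/D$.

*3) Finite packets and protocol information.* Suppose $n$ independent Poisson processes are encoded jointly into packets of at least two bits and share one exponential server. We find the exact minimum distortion as $n\to\infty$, with a converse for every $n$ (Theorem 4). The same theorem for a noiseless link answers Gallager's question about message-start information in the many-source limit.

Section II gives the model. Section III treats general processes and Section IV the Poisson process. Section V treats the shared queue. Section VI compares the limit with sampling policies, and Section VII concludes.

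## II. System Model

Logarithms are natural, $\mathbb Z_+=\{0,1,\dots\}$, and $X_0^T$ denotes a path on $[0,T]$. The source $X$ is a Lévy process in $\mathbb R^\nu$ with $X(0)=0$. The distortion measure is a function $\rho:\mathbb R^\nu\to[0,\infty]$. We assume throughout that $\{\rho\le c\}$ is compact for every finite $c$.

**Definition 1.** A *real-time reconstruction* is a càdlàg process $Y$ such that, for every $t$, the increments of $X$ after time $t$ are independent of $(X_0^t,Y_0^t)$.

This covers causal samplers, encoders, queues and estimators, with or without feedback and randomization.

**Definition 2.** The *average distortion* and the *information rate* of $Y$ are

$$\Theta(Y)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\rho\big(X(t)-Y(t)\big)\,dt,\qquad \mathcal I(Y)=\limsup_{T\to\infty}\frac1T I(X_0^T;Y_0^T).$$

The *real-time rate-distortion function* is $R(D)=\inf\{\mathcal I(Y):\Theta(Y)\le D\}$, the infimum being over real-time reconstructions. For a random walk in discrete time, sums replace integrals.

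The *counting problem* is the case in which $X=N$ is a Poisson process of rate $\lambda$, with $\rho(z)=z$ on $\mathbb Z_+$ and $\rho=\infty$ elsewhere. We then write $\hat N$ for $Y$. As in [1] and [2], the monitor never reports an event that has not occurred. A mean delay $d$ corresponds to $D=\lambda d$.

**Definition 3.** In the *shared-queue system*, a gateway observes independent rate-$\lambda$ Poisson processes $N_1,\dots,N_n$. It inserts $b$-bit packets into a first-in-first-out queue with independent exponential service times of rate $n\mu$. Insertion times and contents may depend on the past of the sources, on past departures, and on an independent seed shared with the monitor. From the seed and the times and contents of the packets received so far, the monitor forms integer-valued càdlàg estimates $\hat N_i(t)\le N_i(t)$. Let $\Theta_n^*$ be the infimum over all such policies of

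$$\limsup_{T\to\infty}\frac1{nT}\sum_{i=1}^n\int_0^T\mathbb E\big[N_i(t)-\hat N_i(t)\big]dt.$$

We use the following standard facts [16], [17].

- Relative entropy, written KL, and mutual information are lower semicontinuous under weak convergence. Mutual information is convex in the channel.
- $I(A;B)\le\mathbb E\,\mathrm{KL}(P_{B|A}\|P')$ for every fixed law $P'$.
- On $[0,T]$, a point process with bounded intensity $a(t)$ has relative entropy

$$\mathbb E\int_0^T\Big(a(t)\log\frac{a(t)}{c}-a(t)+c\Big)dt\tag{1}$$

with respect to a Poisson process of rate $c$. With finitely many marks, (1) is summed over the marks.

## III. Processes with Independent Increments

In this section, we reduce $R(D)$ to an optimization over the law of the error. For a law $p$ on $\mathbb R^\nu$, let $Z\sim p$ be independent of $X$, and define

$$\Phi_h(p)=I\big(X(h);X(h)+Z\big),\qquad J(p)=\sup_{h>0}\frac{\Phi_h(p)}h.\tag{2}$$

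Both functions are convex and lower semicontinuous in $p$.

### A. The Information Needed to Maintain an Error Law

Given $Y$, let $p_t$ be the law of $Z(t)=X(t)-Y(t)$, and let $\bar p_T=\frac1T\int_0^Tp_t\,dt$.

**Lemma 1.** Let $Y$ be a real-time reconstruction with $\Theta(Y)\le D<\infty$. Then the laws $\bar p_T$ are tight as $T\to\infty$, and every limit point $p$ satisfies

$$\int\rho\,dp\le D,\qquad \mathcal I(Y)\ge J(p).$$

*Proof.* Tightness and the first inequality follow from the compactness of the sublevel sets of $\rho$. For the second inequality, we give the monitor a blurred version of the terminal value of the source and recover the increments backward in time.

Fix $h>0$ and $L>1$. Let $[x]_L\in[-L/2,L/2)^\nu$ be the reduction of $x$ modulo $L\mathbb Z^\nu$. Let $G$ be uniform on $[0,1/L]^\nu$ and independent of everything else. For $Z\sim p$ independent of $X$, put

$$\Psi_L(p)=I\big(X(h);[X(h)+Z+G]_L\big).$$

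This function is convex. It is also lower semicontinuous, because $X(h)+Z+G$ has a density and so almost surely avoids the discontinuities of $[\cdot]_L$.

Take $u\in[0,h)$ and $K=\lfloor T/h\rfloor-1$. Define

$$t_k=u+kh,\qquad W_k=X(t_k)-X(t_{k-1}),\qquad U=[X(t_K)+G]_L .$$

Given $(X,Y)$, the variable $U$ is uniform on a set of volume $L^{-\nu}$ inside a fixed cube of volume $L^\nu$. Hence $I(X,Y;U)\le2\nu\log L$. The chain rule and the independence of the $W_k$ give

$$I(X_0^T;Y_0^T)+2\nu\log L\ \ge\ I(W_1^K;Y_0^T,U)=\sum_{k=1}^K I\big(W_k;Y_0^T,U,W_{k+1}^K\big).\tag{3}$$

From $(Y_0^T,U,W_{k+1}^K)$ one can compute

$$\Big[U-\sum_{l=k+1}^KW_l-Y(t_{k-1})\Big]_L=\big[W_k+Z(t_{k-1})+G\big]_L .$$

By Definition 1, the three summands on the right are independent. The $k$th term of (3) is therefore at least $\Psi_L(p_{t_{k-1}})$. Averaging over $u$ and using convexity,

$$I(X_0^T;Y_0^T)+2\nu\log L\ \ge\ \frac1h\int_0^{Kh}\Psi_L(p_t)\,dt\ \ge\ K\,\Psi_L(\bar p_{Kh}).$$

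The laws $\bar p_{Kh}$ and $\bar p_T$ differ by at most $2h/T$ in total variation. Divide by $T$ and let $T\to\infty$ along a sequence on which $\bar p_T\to p$. This gives $\mathcal I(Y)\ge\Psi_L(p)/h$.

As $L\to\infty$, $[X(h)+Z+G]_L\to X(h)+Z$ in probability, so $\liminf_L\Psi_L(p)\ge\Phi_h(p)$. Since $h$ was arbitrary, the lemma follows. ∎

### B. A Reconstruction with a Prescribed Error Law

**Lemma 2.** For every law $p$ and every $h>0$, there is a real-time reconstruction $Y$, constant on each interval $[kh,(k+1)h)$, such that $X(kh)-Y(kh)\sim p$ for all $k\ge0$ and $\mathcal I(Y)\le\Phi_h(p)/h$.

*Proof.* Let $P_h$ be the law of $X(h)$. Let $\kappa(\cdot|a)$ be the conditional law of $X(h)$ given $X(h)+Z=a$. Draw $Z_0\sim p$ independently of $X$, and put $W_k=X(kh)-X((k-1)h)$. With fresh randomness at each step, set

$$A_k=Z_{k-1}+W_k,\qquad V_k\sim\kappa(\cdot|A_k),\qquad Z_k=A_k-V_k.\tag{4}$$

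If $Z_{k-1}\sim p$, then $(V_k,A_k)$ has the law of $(X(h),X(h)+Z)$, so $(V_k,Z_k)\sim P_h\otimes p$. By induction this holds for all $k\ge1$.

On $[kh,(k+1)h)$, let $Y(t)=-Z_0+V_1+\dots+V_k=X(kh)-Z_k$. This is a real-time reconstruction. Since $V_k$ depends on $(X,Z_0,V_1^{k-1})$ only through $A_k$, for $K=\lfloor T/h\rfloor$ we have

$$I(X_0^T;Y_0^T)\le I(X;V_1^K\,|\,Z_0)\le\sum_{k=1}^KI(X,Z_0,V_1^{k-1};V_k)=\sum_{k=1}^KI(A_k;V_k)=K\Phi_h(p).\qquad∎$$

The same induction shows that $Z_k$ is independent of $V_1^k$. The increments of the reconstruction are thus i.i.d., with the same law as those of the source. Construction (4) is an intertwining in the sense of Rogers and Pitman [18]. It exists for every $p$ because convolutions commute.

### C. The Real-Time Rate-Distortion Function

In continuous time, we use the condition

$$\limsup_{u\downarrow0}\mathbb E\rho\big(Z+X(u)\big)\le\mathbb E\rho(Z)\quad\text{for every $Z$ independent of $X$}.\tag{C}$$

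It holds in the counting problem. By Minkowski's inequality, it also holds for $\rho(z)=|z|^q$, $q\ge1$, whenever $\mathbb E|X(1)|^q<\infty$.

**Theorem 1.** Let $\rho$ have compact sublevel sets, and interpret an empty minimum as $\infty$.

(a) For a random walk in $\mathbb R^\nu$ with increment $W$, and for every $D$,

$$R(D)=\min\{I(W;W+Z):\ Z\text{ independent of }W,\ \mathbb E\rho(Z)\le D\}.$$

(b) For a Lévy process, let $S(D)=\min\{J(p):\int\rho\,dp\le D\}$ and $D_0=\inf\{D:S(D)<\infty\}$. Then $R(D)\ge S(D)$ for every $D$. Under (C), $R(D)=S(D)$ for every $D\ne D_0$.

*Proof.* The constraint set is weakly compact, so the minima are attained. Part (a) follows from the proofs of Lemmas 1 and 2 with $h=1$ and $u=0$.

In (b), Lemma 1 gives $R\ge S$, which also settles the case $D<D_0$. Let $D_0<D'<D$, and let $p$ attain $S(D')$. The reconstruction of Lemma 2 has rate at most $S(D')$ and distortion $\frac1h\int_0^h\mathbb E\rho(Z+X(u))\,du$. By (C), this distortion is at most $D$ for small $h$. Hence $R(D)\le S(D')$. The function $S$ is convex and finite on $(D_0,\infty)$, so it is continuous there. Letting $D'\uparrow D$ completes the proof. ∎

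As a check, take the standard Wiener process and squared error. Gaussian noise minimizes each $\Phi_h$, with value $\frac12\log(1+h/D)$. Theorem 1 then recovers the known formula $R(D)=1/(2D)$.

## IV. The Poisson Counting Process

In this section, we solve the counting problem. For a law $p$ on $\mathbb Z_+$, define

$$M(p)=\sum_{k\ge0}kp_k,\qquad j(p)=\sum_{k\ge0}p_k\log\frac{p_k}{p_{k+1}}.$$

Thus $j(p)=\mathrm{KL}(P_{Z+1}\|P_Z)$, which is convex and lower semicontinuous in $p$.

### A. Reconstruction by a Queue

Suppose that all $p_k$ are positive, and put $m_0=0$ and $m_k=p_{k-1}/p_k$. The *$p$-queue* starts with $Q(0)\sim p$ dummy customers, independently of $N$. Its arrivals are the events of $N$, and it serves at rate $\lambda m_k$ when $k$ customers are present. With $V(t)$ denoting the number of departures, its reconstruction is $\hat N(t)=(V(t)-Q(0))^+$.

**Lemma 3.** Every law $p$ on $\mathbb Z_+$ satisfies $J(p)\ge\lambda j(p)$. If all $p_k$ are positive, then $J(p)=\lambda j(p)$, and the $p$-queue has $\Theta(\hat N)\le M(p)$ and $\mathcal I(\hat N)\le\lambda j(p)$.

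*Proof.* Write $\Phi_h$ as an average of relative entropies and keep only the term $N(h)=1$:

$$\Phi_h(p)\ge\lambda he^{-\lambda h}\,\mathrm{KL}\big(P_{Z+1}\|P_{Z+N(h)}\big).$$

Letting $h\to0$ and using lower semicontinuity gives $J(p)\ge\lambda j(p)$.

Now let all $p_k$ be positive. Since $\lambda p_{k-1}=\lambda m_kp_k$, the queue length $Q(t)$ is stationary and reversible with law $p$. Also $N-\hat N=\min(N,Q)$, so $\Theta(\hat N)\le M(p)$.

Given $(Q(0),N)$, the departures have intensity $\lambda m_{Q(t-)}$, which is bounded on $[0,T]$. Apply (1) with $c=\lambda$ and use $\sum_kp_km_k=1$:

$$I\big(Q(0),N;V_0^T\big)\le\lambda T\sum_kp_k(m_k\log m_k-m_k+1)=\lambda T\,j(p).\tag{5}$$

Because $Q(0)$ is independent of $N$, this also bounds $I(N_0^T;\hat N_0^T)$.

Finally, time reversal exchanges arrivals and departures, as in Burke's theorem [19]. Hence $(Q(h),V(h))$ has the law of $(Q(0),N(h))$. Since $Q(h)+V(h)=Q(0)+N(h)$, (5) gives

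$$\Phi_h(p)=I\big(V(h);Q(0)+N(h)\big)\le\lambda h\,j(p).\qquad∎$$

### B. The Optimal Service Rates

For $s>0$ and $g\in\mathbb R$, consider the recursion

$$m_0=0,\qquad m_{k+1}=\exp(m_k-1+g-sk).\tag{6}$$

Shooting recursions of this kind are familiar from service-rate control [20]. Here the cost of service is the integrand of (1).

**Lemma 4.** For each $s>0$, there is a smallest $g$ for which the sequence (6) is unbounded. Denote it by $g(s)$. At $g=g(s)$,

$$m_{k+1}-m_k>s,\qquad m_k\le(2s+5)(k+1)\qquad(k\ge0).\tag{7}$$

The law $p^s_k\propto1/(m_1\cdots m_k)$ is the unique minimizer of $j(p)+sM(p)$, and the minimum is $g(s)$.

The proof is given in Appendix A.

**Theorem 2.** In the counting problem, $R(D)=\lambda r(D)$ for every $D>0$, where

$$r(D)=\min_{p:\,M(p)\le D}\ \sum_{k\ge0}p_k\log\frac{p_k}{p_{k+1}}=\max_{s>0}\big[g(s)-sD\big].\tag{8}$$

The minimizer is unique, has mean $D$, and equals $p^s$ for a maximizing $s$. The $p^s$-queue attains $R(D)$. For every reconstruction that attains $R(D)$, the time-averaged error law converges to $p^s$.

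*Proof.* Define $r$ by the minimum in (8), which is attained by compactness. The function $r$ is convex. It is positive, since no probability law is invariant under a shift. The geometric law gives $r(D)\le\log(1+1/D)$, which tends to zero. Hence $r$ is continuous and strictly decreasing, and it has a subgradient $-s<0$ at $D$.

Let $p$ be a minimizer, and let $p'$ have finite $j(p')$ and finite mean $D'$. Then $D'>0$, and

$$j(p')+sD'\ \ge\ r(D')+sD'\ \ge\ r(D)+sD\ \ge\ j(p)+sM(p).$$

Taking $p'=p$ gives $M(p)=D$. Lemma 4 then gives $p=p^s$ and $g(s)=r(D)+sD$. For any other $s'$, we have $g(s')\le j(p)+s'D$. This proves (8) and uniqueness.

Lemmas 1 and 3 give $R(D)\ge\lambda r(D)$, and the $p^s$-queue achieves equality by Lemma 3. For an optimal reconstruction, Lemmas 1 and 3 show that every limit point of $\bar p_T$ is a minimizer in (8), and so equals $p^s$. ∎

By (6) and (7), $m_k=sk+\log k+O(1)$ as $k\to\infty$. The optimal reconstruction therefore releases events one at a time, at a rate that grows slightly faster than $\lambda s$ per waiting event.

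### C. Small and Large Distortion

**Theorem 3.** Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. Then

$$r(D)=\log\frac1D+D\log2+O(D^2)\quad(D\to0),\qquad \lim_{D\to\infty}D^2r(D)=\frac{8\alpha^3}{27}=3.787\ldots$$

The proof is given in Appendix B.

## V. Reconstruction through a Shared Queue

In this section, we show that $r$ determines the performance of the system of Definition 3. The $p^s$-queue describes the law that a code should imitate, while the physical queue carries the codewords. Since $r$ decreases continuously from $\infty$ to $0$, there is a unique $D^*$ with

$$\lambda r(D^*)=\mu b\log2.\tag{9}$$

**Lemma 5.** If $b\ge2$, then $\Theta_n^*\ge D^*$ for every $n$.

*Proof.* We first recall the capacity bound of Anantharam and Verdú [21]. Condition on the sources and the seed. When the server is busy, the marked departure process has intensity $n\mu$ for the content of the packet in service and zero for all other contents. When it is idle, all intensities are zero.

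Compare this with a Poisson process of intensity $n\mu2^{-b}$ for each content. The summed integrand of (1) is $n\mu b\log2$ when the server is busy and $n\mu$ when it is idle. Let $O_T$ consist of the seed and the marked departures up to time $T$. Since $b\log2>1$ and the sources are independent,

$$\sum_{i=1}^nI(N_i;O_T)\le I(N_1,\dots,N_n;O_T)\le n\mu Tb\log2 .$$

Choose an index $i_*$ uniformly and independently of the system. Then $N_{i_*}$ is a Poisson process independent of $i_*$, and $\hat N_{i_*}$ is a real-time reconstruction of it. Its distortion is that of the policy. Its mutual information on $[0,T]$ is at most $\frac1n\sum_iI(N_i;O_T)\le\mu Tb\log2$. Theorem 2 completes the proof. ∎

**Lemma 6.** There are deterministic policies without feedback, with nondecreasing reconstructions, whose distortions have upper limit at most $D^*$ as $n\to\infty$.

The proof is given in Appendix C. It follows the known method of coding across parallel sources [10], [11]. The additional work is to enforce $\hat N_i\le N_i$ with fixed-length packets over an infinite horizon.

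**Theorem 4.** In the shared-queue system with $b\ge2$,

$$\Theta_n^*\ge D^*\ \text{ for every }n,\qquad \lim_{n\to\infty}\Theta_n^*=D^*.$$

The same holds if the queue is replaced by a synchronous noiseless link of $nC$ nats per unit time, with $D^*$ defined by $\lambda r(D^*)=C$.

*Proof.* Combine Lemmas 5 and 6. For the link, the monitor receives at most $nCT$ nats by time $T$, so the proof of Lemma 5 applies. The policy of Lemma 6 emits bits on a fixed periodic schedule, so it applies as well. ∎

Consequently, a concentrator for many Poisson sources needs exactly $r(\lambda d)$ nats per message, in the limit, to announce the messages with mean delay $d$. This is the message-start information of [2]. Message lengths and contents are not counted.

## VI. Comparison with Sampling Policies

Table I compares $r(D)$ with Gallager's bound and with two policies from [1].

Uniform sampling at interval $h$ has $D=\lambda h/2$ even with instantaneous delivery. It conveys the entropy of one Poisson increment per interval. The threshold-one policy is an $M/M/1$ queue. Its error law is geometric, so Lemmas 1 and 3 give its rate. The last two columns evaluate (6) numerically at $s=1$ and $s=0.1$, and are illustrative only.

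**Table I. Information in nats per event at average distortion $D$**

| | Expression | $D\to0$ | $D\to\infty$ | $D\approx0.65$ | $D\approx2.57$ |
|---|---|---|---|---|---|
| Gallager's bound | $-\log(1-e^{-D})$ | $\log\frac1D+\frac D2$ | $e^{-D}$ | 0.74 | 0.08 |
| Exact real-time limit | $r(D)$ | $\log\frac1D+D\log2$ | $3.787/D^2$ | 0.82 | 0.20 |
| Threshold one | $\log(1+1/D)$ | $\log\frac1D+D$ | $1/D$ | 0.93 | 0.33 |
| Uniform sampling | $\frac{H(\mathrm{Poisson}(2D))}{2D}$ | $\log\frac1D+\log\frac e2$ | $\frac{\log D}{4D}$ | 1.12 | 0.43 |

Both policies exceed the minimum by an unbounded factor as $D$ grows.

Gallager derived his bound from the rate-distortion function without the real-time constraint. We do not determine that function exactly, but it also has order $\lambda/D^2$ as $D\to\infty$. The upper bound is Theorem 3. For the lower bound, apply the Shannon lower bound to samples at spacing $h$ and average over the offset. A law on $\mathbb Z_+$ with mean $x$ has entropy at most $1+\log(1+x)$, so the rate is at least

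$$\frac1h\Big[H(\mathrm{Poisson}(\lambda h))-1-\log(1+D)\Big].$$

Use $H(\mathrm{Poisson}(x))=\frac12\log(2\pi ex)+o(1)$ and take $\lambda h=e^2D^2/(2\pi)$. The bound becomes $(\pi/e^2+o(1))\lambda/D^2$.

## VII. Conclusion

For processes with stationary independent increments, and under the conditions of Theorem 1, the real-time rate-distortion function is a convex program over the law of the error. For a Poisson process under the distortion of [1], the optimum is a state-dependent queue with service rates given by (6). The resulting function is the exact many-source limit for jointly encoded reconstruction through an exponential server with packets of at least two bits, and for Gallager's message-start information. The exact optimum for a fixed number of sources, for separately encoded sources, and for renewal counting processes remains open.

## Appendix A. Proof of Lemma 4

We begin with a dual bound. For $x,y\ge0$ and $a>0$,

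$$x\log(x/y)\ge x(1+\log a)-ay,$$

with equality if and only if $x=ay$. Let $a_0\ge0$ and $a_k>0$ for $k\ge1$, with $a_k+|\log a_k|=O(k)$. Apply the inequality to $(p_k,p_{k+1},a_{k+1})$ and sum. For every $p$ with finite mean,

$$j(p)\ge\sum_{k\ge0}p_k\,(1+\log a_{k+1}-a_k).\tag{10}$$

Each $m_k$ in (6) is continuous and nondecreasing in $g$. With $\delta_k=m_{k+1}-m_k$, the recursion gives

$$1+\log m_{k+1}-m_k=g-sk,\qquad \log\frac{m_{k+2}}{m_{k+1}}=\delta_k-s.\tag{11}$$

If $\delta_k\le s$ for some $k$, then by induction $\delta_l\le0$ for all $l>k$, and the sequence is bounded. Otherwise $m_k\ge sk$ for all $k$.

The set $\mathcal B$ of values of $g$ that give a bounded sequence is therefore $\{g:\delta_k<s\text{ for some }k\}$, which is open. It is nonempty because $\delta_0=e^{g-1}$. By monotonicity, $\mathcal B=(-\infty,g(s))$ for some $g(s)\le\infty$.

For $g\in\mathcal B$, we may take $a_k=m_k$ in (10). By (11), this gives $j(p)+sM(p)\ge g$. Hence $j(p)+sM(p)\ge g(s)$ for all $p$, and a geometric law shows that $g(s)<\infty$.

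At $g=g(s)$ the sequence is unbounded, so $\delta_k>s$ for all $k$. Thus $p^s$ is a probability law with all moments finite. Since $\sum_kp^s_km_k=1$, (11) gives

$$j(p^s)=\sum_kp^s_k\log m_{k+1}=g(s)-sM(p^s).$$

So $p^s$ is a minimizer, and $g(s)\ge0$.

Let $c=2s+5$, and suppose that $m_k>c(k+1)$ for some $k$ at $g=g(s)$. By continuity, the same holds for some $g\in\mathcal B$ with $g>-1$. For that $g$,

$$m_{k+1}>\exp\big(c(k+1)-sk-2\big)\ge\exp\big(c(k+2)/2-2\big)>c(k+2),$$

because $e^{u-2}>2u$ for $u\ge5$. By induction the sequence is unbounded, which contradicts $g\in\mathcal B$. This proves (7).

By (7), the bound (10) also applies with $a_k=m_k$ at $g=g(s)$. Equality forces $p_k=m_{k+1}p_{k+1}$ for all $k$, so the minimizer is unique. ∎

## Appendix B. Proof of Theorem 3

*Small distortion.* For $s\ge1$, (7) gives $1\le m_{k+2}/m_{k+1}\le21$. By (11), $\delta_k=s+O(1)$, so $m_1=s+O(1)$ and $m_2=2s+O(1)$. Using (11) again,

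$$m_1=s+\log(m_2/m_1)=s+\log2+O(1/s).$$

Now $g(s)=1+\log m_1$. Substituting $s=u/D$ gives, uniformly in $u\ge D$,

$$g(s)-sD-\log\frac1D=(1+\log u-u)+\frac{D\log2}u+O\Big(\frac{D^2}{u^2}\Big).\tag{12}$$

Taking $u=1$ in (8) proves the lower bound.

For small $D$, no $s<1$ is a maximizer in (8), since there $g(s)\le g(1)$. For $u\ge D$ the last two terms of (12) are bounded, so the maximizing $u$ lies in a fixed compact subset of $(0,\infty)$. On that set, (12) is at most

$$D\log2-c_1(u-1)^2+c_2D|u-1|+O(D^2)\le D\log2+O(D^2)$$

for some positive constants $c_1,c_2$.

*Large distortion, lower bound.* The continuum limit is the classical ground-state problem for a linear potential on a half-line. We use the following facts [22]: $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$, and as $y\to\infty$,

$$\mathrm{Ai}'(y)/\mathrm{Ai}(y)=-\sqrt y+O(1/y).$$

Fix $0<\alpha'<\alpha$, and let $\varphi(x)=-2\,\mathrm{Ai}'(x-\alpha')/\mathrm{Ai}(x-\alpha')$ for $x\ge0$. This function is smooth and bounded below, and

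$$\varphi'-\varphi^2/2=2(\alpha'-x).$$

At infinity, $\varphi^2=4(x-\alpha')+O(x^{-1/2})$. Hence $\varphi'=O(x^{-1/2})$, and $\varphi''=\varphi\varphi'-2$ is bounded.

For small $\varepsilon>0$, take $a_k=1+\varepsilon\varphi(\varepsilon k)$ in (10). We use $\log(1+v)\ge v-v^2/(2(1-\eta))$, valid for $v\ge-\eta$ and $0\le\eta<1$. With $x=\varepsilon k$,

$$\begin{aligned}1+\log a_{k+1}-a_k&\ge\varepsilon\big(\varphi(x+\varepsilon)-\varphi(x)\big)-\tfrac12(1+c_3\varepsilon)\,\varepsilon^2\varphi(x+\varepsilon)^2\\&\ge\varepsilon^2\big[2\alpha'-2x-c_4\varepsilon(1+x)\big],\end{aligned}$$

where $c_3,c_4$ depend only on $\alpha'$. Therefore

$$r(D)\ge\varepsilon^2\big[2\alpha'-2\varepsilon D-c_4\varepsilon(1+\varepsilon D)\big].$$

The choice $\varepsilon=2\alpha'/(3D)$ gives $\liminf D^2r(D)\ge8\alpha'^3/27$. Now let $\alpha'\uparrow\alpha$.

*Large distortion, upper bound.* Let $\psi$ be a multiple of $\mathrm{Ai}(x-\alpha)$ such that $f=\psi^2$ is a probability density on $[0,\infty)$. Multiply $\psi''=(x-\alpha)\psi$ by $\psi$, and separately by $2x\psi'$, and integrate by parts. This gives

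$$\int\psi'^2=\alpha-\int xf,\qquad\int\psi'^2=2\int xf-\alpha.$$

Hence $\int xf=2\alpha/3$ and $\int\psi'^2=\alpha/3$.

Let $p_k=f(\varepsilon(k+1))/F_\varepsilon$, where $F_\varepsilon$ is the normalizing sum. As $\varepsilon\to0$, we have $\varepsilon F_\varepsilon\to1$ and $\varepsilon M(p)\to2\alpha/3$. Since $f(0)=0$, adding a telescoping sum gives

$$j(p)=\frac1{F_\varepsilon}\sum_{l\ge0}e_\varepsilon(\varepsilon l),\qquad e_\varepsilon(x)=f(x)\log\frac{f(x)}{f(x+\varepsilon)}-f(x)+f(x+\varepsilon).$$

Locally uniformly on $(0,\infty)$, $\varepsilon^{-2}e_\varepsilon\to f'^2/(2f)=2\psi'^2$. Moreover, for $\varepsilon\le1$,

$$0\le e_\varepsilon(x)\le\frac{\big(f(x+\varepsilon)-f(x)\big)^2}{f(x+\varepsilon)}\le c_5\,\varepsilon^2e^{-x}.$$

On bounded intervals, the last inequality holds because $f(x)\asymp x^2$ and $f'(x)=O(x)$. At infinity, it holds because $f'/f=O(\sqrt x)$ and $\log f\sim-\frac43x^{3/2}$.

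Dominated convergence gives $\varepsilon^{-2}j(p)\to2\alpha/3$. For fixed $\eta>0$, take $\varepsilon=(1+\eta)2\alpha/(3D)$. Then $M(p)\le D$ for large $D$, so $\limsup D^2r(D)\le(1+\eta)^2\,8\alpha^3/27$. Let $\eta\downarrow0$. ∎

## Appendix C. Proof of Lemma 6

We use Kingman's bound [23]. If $w_1=0$ and $w_{f+1}\le(w_f+U_f)^+$, where the $U_f$ are i.i.d. with negative mean, then $\mathbb Ew_f\le\mathrm{Var}(U_1)/(2|\mathbb EU_1|)$ for all $f$.

Fix $D>D^*$, and let $p$ be the minimizer in (8). Choose $\varepsilon>0$ such that

$$\frac{\lambda r(D)+3\varepsilon}{b\log2}+\varepsilon<\mu.\tag{13}$$

Divide time into slots of length $h$, and into frames of length $\tau=Kh>h+1+(1+D)/\varepsilon$. These parameters stay fixed as $n\to\infty$. In each slot, the gateway sends

$$\ell_1=\Big\lceil\frac{nh(\lambda r(D)+3\varepsilon)}{b\log2}\Big\rceil\ \text{main packets}\quad\text{and}\quad\ell_2=\lceil nh\varepsilon\rceil\ \text{auxiliary packets}.$$

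They are equally spaced and in a fixed order, with dummy contents when there is nothing to send.

*1) The main stream.* In one frame, we imitate $n$ independent copies of (4) by rejection sampling, as in channel simulation [24]. All variables in (4) are now vectors in $\mathbb Z_+^n$. Put

$$\imath(a,v)=\log\frac{\kappa^n(v|a)}{P_h^n(v)},\qquad\gamma=nh(\lambda r(D)+\varepsilon),\qquad L=\lceil e^{\gamma+nh\varepsilon}\rceil.$$

Draw $Z_0\sim p^n$. For each slot, draw a fresh list of $L$ independent vectors from $P_h^n$.

At the end of slot $k$, the gateway computes $a=Z_{k-1}+W_k$. It scans the list and accepts each entry $v$ with probability $\min\{1,e^{\imath(a,v)-\gamma}\}$. Let $V_k$ be the first accepted entry, or zero if none is accepted, and let $Z_k=a-V_k$. An accepted entry has $\kappa^n(v|a)>0$, so $Z_k\ge0$ always. For large $n$, the $L+1$ possible outcomes fit in $\ell_1$ packets. These are sent during the next slot.

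Let $\theta=\sum_v\min\{\kappa^n(v|a),e^\gamma P_h^n(v)\}\in(0,1]$. The probability that the first accepted entry equals $v$ is

$$\min\{\kappa^n(v|a),e^\gamma P_h^n(v)\}\,\frac{1-(1-\theta e^{-\gamma})^L}{\theta}\ \ge\ \big(1-\exp(-e^{nh\varepsilon})\big)\,\kappa^n(v|a)\,\mathbf 1\{\imath(a,v)\le\gamma\}.$$

Here we used $1-e^{-\theta x}\ge\theta(1-e^{-x})$. In the ideal chain (4), the law of large numbers and Lemma 3 give $\imath(A_k,V_k)/n\to\Phi_h(p)\le\lambda h\,r(D)$ in probability. The actual and ideal chains can therefore be coupled to agree in all $K$ slots with probability tending to one.

Write $|z|$ for the sum of the coordinates of $z$, and set

$$\xi=\max_{0\le k\le K}\big(|Z_k|/n-D\big)^+.$$

In the ideal chain $Z_k\sim p^n$, so $\xi\to0$ in probability. Also $\xi\le(|Z_0|+\sum_k|W_k|)/n$, and this bound converges in $L^2$ to a constant. Hence $\mathbb E\xi^2\to0$.

For each $n$, fix $Z_0$, the lists and the acceptance coins so that $\mathbb E\xi^2$ does not increase. Restart this same deterministic code in every frame. The values $\xi_f$ in successive frames are then i.i.d.

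From the first $k$ outcomes of a frame, the monitor credits source $i$ with $(\sum_{l\le k}V_{l,i}-Z_{0,i})^+$ events of that frame. This number is nondecreasing in $k$. It never exceeds the true number of events in the first $k$ slots, and it falls short by at most $Z_{k,i}$.

*2) The auxiliary stream.* At the end of frame $f$, at most $n(D+\xi_f)$ of its events remain uncredited. The gateway lists their numbers by source in unary, using at most $n(1+D+\xi_f)$ bits. These lists are sent in order, one bit per auxiliary packet, each in a whole number of slots. The monitor credits the events when the list is complete.

List $f$ takes time $\sigma_f\le h+(1+D+\xi_f)/\varepsilon$. By the choice of $\tau$, the waiting times of the lists satisfy

$$w_{f+1}\le(w_f+\xi_f/\varepsilon-1)^+.$$

Kingman's bound gives $\sup_f\mathbb Ew_f\to0$. Moreover, $w_f$ is independent of $\xi_f$.

*3) The distortion.* The area between the counting functions is the sum of the delays of the events. Per source, the expected delay of the events of one frame has four parts.

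- Waiting until the crediting outcome is computed, or until the frame ends, contributes at most $\tau(D+\mathbb E\xi+\lambda h)$.
- Sending the main packets contributes at most $\lambda\tau h$.
- The auxiliary stream contributes at most $\mathbb E[(D+\xi_f)(w_f+\sigma_f)]\le D\big(h+(1+D)/\varepsilon\big)+o(1)$, uniformly in $f$.
- The physical queue contributes $O(\lambda\tau/n)$. It is a $D/M/1$ queue whose load is bounded away from one by (13). By Kingman's bound, every packet has mean sojourn time $O(1/n)$, and these times are independent of the sources.

After division by $\tau$, the upper limit of the distortion as $n\to\infty$ is at most

$$D+2\lambda h+\frac{D\big(h+(1+D)/\varepsilon\big)}\tau .$$

Let $\tau\to\infty$, then $h\to0$, then $D\downarrow D^*$, and choose the policies diagonally. ∎
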